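\documentclass[notitlepage]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\title{How slowly Bachet's game with lottery moves\\ can become fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bachet's game with lottery moves, a player chooses a lottery that determines how many objects, from $1$ to $m$, are removed from a pile of size $n$. Call the largest available probability of a move its strength, and let $\eta$ and $\nu$ be the largest and the smallest strength. Dagaev and Schurov proved that the winning probability tends to $1/2$ if $\eta<1$ and $\nu>0$, with an exponential rate at least of order $\nu(1-\eta)/m$. We improve this to $\min\{\nu,\,1-\nu,\,1-\eta+\nu^2\}/m$. For all $m\ge3$, $\eta\ge1/2$ and $\nu\le\eta$, we construct games showing that the new rate is optimal up to an absolute constant. We also find the optimal order of the rate when the lotteries may depend on the position ($m\ge4$, $\eta\ge1/2$), and the exact asymptotics of the slowest rate as $\nu\to0$ for fixed $m\ge3$.

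\bigskip
\noindent\textbf{Keywords}: game theory; Bachet's game; lotteries; rate of convergence; lower bounds.
\end{abstract}

\section{Introduction and main results}

In the classical game of Bachet, the winner is determined by the size of the pile modulo $m+1$, however large the pile is. Dagaev and Schurov~\cite{DS} showed that random mistakes erase this dependence. Other ways of adding chance to take-away games include transmission errors~\cite{CP}, uniformly random play~\cite{DT} and failed moves~\cite{SX}; those papers compute winning probabilities for particular error mechanisms. The model of~\cite{DS} allows an arbitrary mechanism, and we ask how long the worst one can preserve an advantage.

\textbf{Bachet's game with lottery moves} (BGLM). Fix $m\ge2$ and a non-empty compact set $K$ of probability distributions on $\{1,\ldots,m\}$. The player to move selects $\pi\in K$ and removes $i$ objects with probability $\pi_i$. Whoever empties or overdraws the pile loses. By backward induction \cite[Section~2.1]{DS}, the equilibrium probability $p_n$ that the first player wins with $n$ objects satisfies
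\begin{equation}\label{eq:p}
p_n=1\quad(n\le0),\qquad p_n=1-\min_{\pi\in K}\sum_{i=1}^m\pi_ip_{n-i}\quad(n\ge1).
\end{equation}
The \emph{strength} of move $i$ is $s_i=\max_{\pi\in K}\pi_i$. Put
\[
\eta=\max_i s_i,\qquad \nu=\min_i s_i,\qquad R_n=\sup_{j\ge n}\left|p_j-\tfrac12\right|.
\]
The theorem of~\cite{DS} says that $R_n\to0$ if $\eta<1$ and $\nu>0$. With the best choice of its free parameter, the proof there gives a contraction by the factor $1-2\nu(1-\eta)/(2-\eta)$ for every $3m$ objects. We know of no later improvement. Our main result is a better estimate together with matching examples.

\begin{theorem}\label{thm:main}
Let $\rho=\min\{\nu,\ 1-\nu,\ 1-\eta+\nu^2\}$.
\begin{enumerate}
\item[(a)] For every $m\ge2$, every $K$ and every $n\ge1$,
\[
R_n\le 2\exp\left(-\frac{\rho n}{96m}\right).
\]
\item[(b)] There are absolute constants $c,C>0$ with the following property. For all $m\ge3$, $\frac12\le\eta\le1$ and $0\le\nu\le\eta$, there is a set $K$ with exactly these parameters such that, for every $n\ge1$,
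\[
R_n\ge c\exp\left(-\frac{C\rho n}{m}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the range of (b), the number of objects needed to make the game nearly fair is thus of order $m/\rho$ in the worst case. If $\nu=1-\eta=t$ is small, this is $m/t$, whereas the estimate of~\cite{DS} gives $m/t^2$. We do not determine the optimal rate for $\eta<1/2$ or $m=2$.
\end{remark}

\begin{remark}
Part (a) gives convergence whenever $0<\nu<1$, even if some moves can be played without error. The endpoint $\nu=0$ of (b) shows that the condition $\nu>0$ cannot simply be dropped, contrary to the conjecture in~\cite{DS}. The obstruction at that endpoint is just parity.
\end{remark}

In Selten's perturbed games~\cite{Selten}, the admissible mixed moves may differ between positions. The corresponding version of BGLM has a non-empty compact set $K_n$ in place of $K$ in~\eqref{eq:p}. The proof in~\cite{DS} applies to it without change, but \autoref{thm:main}(a) does not.

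\begin{theorem}\label{thm:dep}
Let $0\le\nu\le\eta\le1$ and $\rho'=\min\{1-\eta,\ \nu(1-\eta+\nu)\}$. Consider sequences $(K_n)$ such that all strengths in every $K_n$ lie in $[\nu,\eta]$.
\begin{enumerate}
\item[(a)] Every such sequence satisfies $R_n\le\exp(-\rho'n/(8m))$ for $n\ge1$.
\item[(b)] If $m\ge4$ and $\eta\ge\frac12$, some such sequence satisfies $R_n\ge c\exp(-C\rho'n/m)$ for $n\ge1$, where $c,C>0$ are absolute constants.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\nu\le1-\eta$, then $\rho'\le2\nu(1-\eta)$. In this part of the range of (b), the rate of~\cite{DS} is therefore of optimal order for position-dependent lotteries. Any improvement must use that the same lotteries are available at different positions.
\end{remark}

For small $\nu$, the slowest games come from the term $\nu^2$ in $\rho$. Here we can find the constant as well. Let $\gamma(K)=\liminf_{n\to\infty}(-\frac1n\ln R_n)$.

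\begin{theorem}\label{thm:exact}
Fix $m\ge3$. As $\nu\to0$, the infimum of $\gamma(K)$ over all sets $K$ with smallest strength $\nu$ (and any $\eta\le1$) equals
\[
\frac{2\nu^2}{\lfloor(3m+1)/2\rfloor}+O(\nu^3),
\]
where the implied constant depends only on $m$.
\end{theorem}

\section{Proof of the main result}

\subsection{Notation and plan of the proof}

All intervals of positions consist of integers. Let $\eps=1-\eta$, and let $e_i$ be the lottery concentrated on move $i$. We call $x_n=2p_n-1$ the \emph{value} of position $n$, and $[n-m,n)$ its \emph{window}. Then
\begin{equation}\label{eq:x}
x_n=1\quad(n\le0),\qquad -x_n=\min_{\pi\in K}\sum_{i=1}^m\pi_ix_{n-i}\quad(n\ge1).
\end{equation}
In particular, $x_1=-1$, and $-x_n$ is an average of the values in the window of $n$. Put
\[
g_n=x_n-x_{n-1},\qquad A_k=\sup_{n\ge k}|x_n|=2R_k,\qquad G_k=\sup_{n>k}|g_n|.
\]
Both $A_k$ and $G_k$ are non-increasing, and $G_k\le2A_k$.

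As in~\cite{DS}, we start from the observation that if $A_k$ barely decreases, then some strongly losing position is preceded by $m$ strongly winning ones. The new step is to look at increments. Such a run ends with a large jump and has small increments inside. The jump can be inherited only through the move $m$, which fails with probability at least $\eps$. So whenever $A_k$ fails to drop, $G_k$ drops instead. The term $\nu^2$ comes from applying the first observation twice in a row.

For the lower bound, each term of $\rho$ has its own long-lived pattern. These are the classical pattern of period $m+1$ for $1-\nu$, a pattern with two adjacent losing positions for $\eps+\nu^2$, and the alternating pattern for $\nu$.

\subsection{Upper bound}

We may assume $0<\nu<1$, since otherwise $\rho=0$.

\subsubsection{Preliminary lemmas}

\begin{lemma}[Maximum principle]\label{lem:max}
For $n\ge2$,
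\begin{equation}\label{eq:g}
|g_n|\le\max_{\pi\in K}\sum_{i=1}^m\pi_i|g_{n-i}|.
\end{equation}
For $k\ge1-m$, we have $A_k=\max_{k\le n<k+m}|x_n|$ and $G_k=\max_{k<n\le k+m}|g_n|$.
\end{lemma}
\begin{proof}
The minima of two functions on $K$ differ by at most the largest difference of the functions. Applying this to~\eqref{eq:x} at $n$ and $n-1$ gives~\eqref{eq:g}. The other statements follow by induction on $n$ from~\eqref{eq:x} and~\eqref{eq:g}.
\end{proof}

The statement about $A_k$ is the Monotonicity lemma of~\cite{DS}. Inequality~\eqref{eq:g} is the usual non-expansiveness of value operators~\cite{Shapley}, applied to $x$ and its shift. The next lemma is a variant of the Corridor lemma of~\cite{DS}.

\begin{lemma}[Run lemma]\label{lem:run}
Let $\ell\ge1$. If $|x_n|\le A$ in the window of $\ell$ and $x_\ell<-(1-\delta)A$, then $x_n>(1-\delta/\nu)A$ throughout this window.
\end{lemma}
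\begin{proof}
A lottery with $\pi_{\ell-n}\ge\nu$ gives $(1-\delta)A<-x_\ell\le A-\nu(A-x_n)$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $k\ge1$, $A=A_k$ and $0<\delta\le\nu$. Suppose that $A_{k+4m}>(1-\delta)A$. Then there is $\ell\in[k+3m,k+5m)$ such that
\begin{equation}\label{eq:run}
x_\ell<-(1-\delta)A,\qquad x_n>(1-\delta/\nu)A\ge0\quad(\ell-m\le n<\ell).
\end{equation}
If $\delta\le\nu^2$, then also
\begin{equation}\label{eq:isolated}
x_{\ell-m-1+j}\le s_jA\qquad(1\le j\le m).
\end{equation}
\end{lemma}
\begin{proof}
By \autoref{lem:max}, $|x_n|>(1-\delta)A$ for some $n\in[k+4m,k+5m)$. Either $x_n$ or some value in the window of $n$ is less than $-(1-\delta)A$. This gives $\ell$, and \autoref{lem:run} completes~\eqref{eq:run}.

Since $x_{\ell-1}>(1-\delta/\nu)A$, the window of $\ell-1$ contains a value less than $-(1-\delta/\nu)A$. By~\eqref{eq:run}, it can only be at $\ell'=\ell-m-1$. If $\delta\le\nu^2$, \autoref{lem:run} shows that all values in the window of $\ell'$ are positive. Thus $x_{\ell'}\ge-A$ is the only negative value in the window of $\ell'+j$. It is reached with probability at most $s_j$, which gives~\eqref{eq:isolated}.
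\end{proof}

\subsubsection{A drop caused by the weakest move}

\begin{lemma}\label{lem:weak}
Let $\delta_0=\nu\min\{\nu,1-\nu\}$. Then $A_{k+4m}\le(1-\delta_0)A_k$ for $k\ge1$.
\end{lemma}
\begin{proof}
Otherwise apply \autoref{lem:slow} with $\delta=\delta_0$ and choose $j$ with $s_j=\nu$. Comparing~\eqref{eq:run} with~\eqref{eq:isolated}, we get $1-\delta_0/\nu<\nu$. This contradicts $\delta_0\le\nu(1-\nu)$.
\end{proof}

\subsubsection{A drop of values or of increments}

\begin{lemma}\label{lem:incr}
Let $\mu=\min\{\nu,\eps\}$ and $\Phi_k=A_k+G_k$. Then $\Phi_{k+4m}\le(1-\mu/12)\Phi_k$ for $k\ge1$.
\end{lemma}
\begin{proof}
Write $A=A_k$ and $G=G_k$.

\emph{Case 1:} $A_{k+4m}\le(1-\nu/4)A$. Since $A\ge\Phi_k/3$, the sum drops by at least $\nu\Phi_k/12$.

\emph{Case 2:} $A_{k+4m}>(1-\nu/4)A$. Take $\ell$ from \autoref{lem:slow} with $\delta=\nu/4$. The values in its window lie in $[\frac34A,A]$, and $x_\ell<-\frac34A$. Hence
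\[
G\ge|g_\ell|\ge\tfrac32A,\qquad |g_n|\le\tfrac14A\le\tfrac16G\quad(\ell-m<n<\ell).
\]
Since $|g_{\ell-m}|\le G$ and $\pi_m\le\eta$ for all $\pi\in K$, inequality~\eqref{eq:g} gives
\[
|g_\ell|\le\eta G+\tfrac16\eps G=\left(1-\tfrac56\eps\right)G.
\]
This bound therefore holds for all $m$ increments with indices in $(\ell-m,\ell]$. By \autoref{lem:max},
\[
G_{k+4m}\le G_{\ell-m}\le\left(1-\tfrac56\eps\right)G.
\]
As $G\ge\frac35\Phi_k$, the sum drops by at least $\eps\Phi_k/2$.
\end{proof}

To finish, we check that $\max\{\mu,\delta_0\}\ge\rho/2$. If $\nu\le\frac12$, then $\rho\le\mu+\nu^2=\mu+\delta_0$. If $\nu>\frac12$, then $\rho\le1-\nu\le2\delta_0$. Since $A_1=1$ and $\Phi_1\le3$, Lemmas~\ref{lem:weak} and~\ref{lem:incr} yield
\[
2R_n=A_n\le3(1-\rho/24)^{\lfloor(n-1)/(4m)\rfloor}\le4\exp\left(-\frac{\rho n}{96m}\right).
\]
This proves \autoref{thm:main}(a).

\subsection{Lower bound}

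Let $m\ge3$, $\eta\ge\frac12$ and $\nu_0=1/2000$. We distinguish four ranges of parameters. In each of them we construct $K$ such that
\begin{equation}\label{eq:goal}
A_{k_0+tL}\ge\tfrac1{16}e^{-C'\rho t}\qquad(t=0,1,2,\ldots)
\end{equation}
for some $k_0\ge1$, some $L\ge m/3$ and an absolute constant $C'$. Part (b) then follows from the monotonicity of $A_k$, on taking $t=\lceil3n/m\rceil$. We use that $1-z\ge e^{-2z}$ for $0\le z\le\frac34$.

\subsubsection{The classical pattern}

Suppose $\nu\ge\frac56$, so that $\rho=1-\nu$. Take
\[
K=\{\pi:\ \pi_1\le\nu,\ \ \pi_i\le\eta\text{ for all }i\}.
\]
Move $1$ has strength $\nu$, and the other moves have strength $\eta$.

Suppose that $x_\ell=-a<0$ and that the values in the window of $\ell$ lie in $[0,2a]$. This holds for $\ell=1$. Each of the next $m$ positions can reach $\ell$ with probability at least $\nu$. By induction, their values lie between $\nu a-2(1-\nu)a=(1-3\rho)a$ and $a$. Hence
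\[
-x_{\ell+m+1}\ge(1-3\rho)a\ge a/2,
\]
and the assumption holds again at $\ell+m+1$. This gives~\eqref{eq:goal} with $L=m+1$.

\subsubsection{Intermediate strengths}

Suppose $\nu_0\le\nu<\frac56$. Then $\rho\ge\nu_0^2$, so we may lose a constant factor at each step. Take
\[
K=\{\pi:\ \pi_1\le\nu,\ \ \min\{\eta,1-\nu\}\le\pi_m\le\eta\}.
\]
Here $s_1=\nu$, $s_m=\eta$, and the other strengths equal $\max\{\eps,\nu\}\in[\nu,\eta]$.

We solve~\eqref{eq:x} backwards. Let $k\ge1$ and $n\in[k+2,k+m)$. The lottery $\eta e_m+\eps e_2$ gives
\[
x_{n-m}\ge-(x_n+\eps x_{n-2})/\eta\ge-3A_k.
\]
So all values from position $k-m+2$ onwards are at least $-3A_k$. For a lottery $\pi$ optimal at $n$, it follows that
\[
\pi_mx_{n-m}=-x_n-\sum_{i<m}\pi_ix_{n-i}\le4A_k.
\]
Since $\pi_m\ge\frac16$, we obtain $A_{k-m+2}\le24A_k$. Thus $A_{1+t(m-2)}\ge24^{-t}$, which gives~\eqref{eq:goal}.

\subsubsection{Two adjacent losing positions}

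Suppose $\nu<\nu_0$ and $\eps<\nu/12$, so that $\rho=\eps+\nu^2$. Take
\[
K=\{\eta e_i+\eps e_j:\ 2\le i,j\le m,\ i\ne j\}\cup\{\omega\},\qquad\omega=\nu e_1+(1-\nu)e_m.
\]
Since $1-\nu\le\eta$, move $1$ has strength $\nu$ and the other moves have strength $\eta$.

Put $r=\max\{3\nu,6\eps/\nu\}\le\frac12$. Call a position $\ell\ge1$ \emph{regular} if
\[
x_\ell=-a<0,\qquad x_{\ell+1}=-(1-u)a\quad\text{with }0\le u\le r,
\]
and the values in the window of $\ell$ lie in $[0,2a]$. Position $1$ is regular, with $a=1$ and $u=2\nu$.

\begin{lemma}\label{lem:regular}
If $\ell$ is regular, then so is $\ell+m+2$, and $|x_{\ell+m+2}|\ge(1-9\rho)|x_\ell|$.
\end{lemma}
\begin{proof}
The recurrence is positively homogeneous, so we may take $a=1$. Each of the positions $\ell+2,\ldots,\ell+m$ can reach $\ell$ with probability $\eta$. By induction, the values in their windows lie in $[-1,2]$, and
\[
1-3\eps\le x_{\ell+i}\le1\qquad(2\le i\le m).
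\]
The window of $\ell+m+1$ contains $-(1-u)$ at distance $m$, and its other values lie in $[0,1]$. Hence
\[
1-u-3\eps\le x_{\ell+m+1}\le1-u.
\]
Let $a'=-x_{\ell+m+2}$. From $\ell+m+2$, only $\omega$ can reach $\ell+m+1$, so
\[
1-\nu u-3\eps\le a'\le1-\nu u.
\]
In particular, $a'\ge1-3\nu^2-9\eps\ge1-9\rho$, and also $a'\ge1-\nu$. So the window of $\ell+m+2$ has values in $[0,2a']$.

Let $b'=-x_{\ell+m+3}$. At this position $\omega$ gives the average $-\nu a'+(1-\nu)x_{\ell+3}$, and the other lotteries avoid $\ell+m+2$. Since $m\ge3$,
\[
\min\{1-2\nu,\,1-u\}-3\eps\le b'\le1-\nu\le a'.
\]
It remains to show that $b'\ge(1-r)a'$. First, $1-2\nu-3\eps\ge1-r$. Second, the expression
\[
1-u-3\eps-(1-r)(1-\nu u)
\]
decreases in $u$, and at $u=r$ it equals $\nu r(1-r)-3\eps\ge0$. Therefore $b'\ge(1-r)(1-\nu u)\ge(1-r)a'$.
\end{proof}

Iterating \autoref{lem:regular} gives~\eqref{eq:goal} with $L=m+2$.

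\subsubsection{The alternating pattern}

Finally, suppose $\nu<\nu_0$ and $\eps\ge\nu/12$, so that $\rho\ge\nu/12$. Let $M$ be the largest odd number not exceeding $m$; note that $M-2\ge m/4$. Let $K^\circ$ consist of all lotteries on odd moves with all weights at most $\eta$. Put $\tau=\frac12(e_M+e_{M-2})\in K^\circ$ and
\[
K=K^\circ\cup\{(1-\nu)\tau+\nu e_j:\ j\text{ even},\ j\le m\}.
\]
Odd moves have strength $\eta$ and even moves have strength $\nu$.

Given $k\ge1-m$, let $\tilde x$ agree with $x$ on $[k,k+m)$ and then follow~\eqref{eq:x} with $K^\circ$ in place of $K$. We claim that
\begin{equation}\label{eq:pert}
|x_n-\tilde x_n|\le2\nu A_k\frac{n-k}{M-2}\le8\nu A_k\frac{n-k}{m}\qquad(n\ge k).
\end{equation}
To prove the first inequality by induction, match each lottery of $K^\circ$ with itself and each of the other lotteries of $K$ with $\tau$. The first kind of match adds no error. The second adds at most $2\nu A_k$ to the errors at positions $n-M$ and $n-M+2$, and this is allowed by the bound at $n$.

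Write $y_n=(-1)^nx_n$ and $\tilde y_n=(-1)^n\tilde x_n$. For $n\ge k+m$, the number $\tilde y_n$ is the maximum of $\sum_i\pi_i\tilde y_{n-i}$ over $K^\circ$ if $n$ is even, and the minimum if $n$ is odd. In particular, a lower or upper bound for $\tilde y$ on $m$ consecutive positions holds at all later positions.

\begin{lemma}[Spreading lemma]\label{lem:spread}
Let $\ell\ge k+m$ be odd, and let $\tilde y_n\ge0$ for all $n\ge\ell-2$. Then $\tilde y_n\ge\tilde y_\ell/4$ for all $n\ge\ell+m+1$.
\end{lemma}
\begin{proof}
At an even $n\in(\ell,\ell+M]$, put weight $\frac12$ on the move $n-\ell$ and weight $\frac12$ on a different move from $\{1,3\}$. This gives $\tilde y_n\ge\tilde y_\ell/2$. All odd moves from $\ell'=\ell+M+1$ lead to these positions, so $\tilde y_{\ell'}\ge\tilde y_\ell/2$. Repeating the argument from $\ell'$, we get $\tilde y_n\ge\tilde y_\ell/4$ for all even $n\in(\ell,\ell'+M]$. The same bound follows for odd $n\in[\ell',\ell'+M]$. It thus holds on $M+1\ge m$ consecutive positions starting at $\ell'$.
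\end{proof}

Let $h_k=\min_{k\le n<k+m}y_n$. We first show that the game enters the alternating pattern. Take $k=1-m$. For even $n\in[2,M+1]$, putting weight $\frac12$ on position $1$ gives $\tilde y_n\ge0$. Also $\tilde y_n=1$ for even $n\le0$. Hence $\tilde y_n\ge0$ on $[1,M+1]$, and so for all $n\ge1$. Directly,
\[
\tilde y_2=\eta-\eps,\qquad\tilde y_3=\eta(\eta-\eps)+\eps=1-2\eta\eps\ge\tfrac12.
\]
\autoref{lem:spread} gives $\tilde y_n\ge\frac18$ for $n\ge m+4$. By~\eqref{eq:pert},
\[
h_{m+4}\ge\tfrac18-32\nu\ge\tfrac1{16}\ge\tfrac1{16}A_{m+4}.
\]

Now suppose that $h_k>0$ and $A_k\le16h_k$, and start $\tilde x$ from this $k$. Then $\tilde y_n\ge h_k$ for $n\ge k$. Let $Z$ be the maximum of $\tilde y$ on $[k+2m,k+3m)$. Terms with even index are averages of terms with odd index, so some odd $\ell\in[k+m,k+3m)$ has $\tilde y_\ell\ge Z$. With $Q=\max\{h_k,Z/4\}$, \autoref{lem:spread} gives
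\[
Q\le\tilde y_n\le Z\le4Q\qquad(n\ge k+4m).
\]
On $[k+4m,k+5m)$, the error in~\eqref{eq:pert} is at most $40\nu A_k\le640\nu Q\le Q/3$. Consequently
\[
h_{k+4m}\ge(1-640\nu)Q\ge(1-640\nu)h_k,\qquad A_{k+4m}\le\tfrac{13}3Q\le16h_{k+4m}.
\]
By induction, $A_{m+4+4mt}\ge\frac1{16}(1-640\nu)^t$. Since $\nu\le12\rho$, this gives~\eqref{eq:goal} and completes the proof of \autoref{thm:main}.

\section{Position-dependent lotteries}

In this section we prove \autoref{thm:dep}.

\subsection{Upper bound}

Assume $\rho'>0$. Inequality~\eqref{eq:g} is no longer available. However, the formula for $A_k$ in \autoref{lem:max} and Lemmas~\ref{lem:run} and~\ref{lem:slow} remain valid, with $\eta$ in place of $s_j$. We claim that $A_{k+4m}\le(1-\delta)A_k$ both for $\delta=\nu\eps$ and for $\delta=\min\{\nu^2,\eps\}$. Suppose not, and take $\ell$ from \autoref{lem:slow}.

If $\delta=\nu\eps$, then~\eqref{eq:run} gives $x_{\ell-1}>\eta A_k$. This is impossible, because the window of $\ell-1$ has at most one negative value. If $\delta=\min\{\nu^2,\eps\}$, then by~\eqref{eq:isolated} all values in the window of $\ell$ are at most $\eta A_k$. So $-x_\ell\le(1-\delta)A_k$, contrary to~\eqref{eq:run}.

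The larger of the two values of $\delta$ is at least $\rho'/2$. Hence $A_n\le(1-\rho'/2)^{\lfloor(n-1)/(4m)\rfloor}$, which implies (a).

\subsection{Lower bound}

If $\nu>\frac14$ or $\rho'=\eps$, then $\eps\le4\rho'$. In this case we use \autoref{thm:main}(b) with both parameters equal to $\eta$, for which $\rho\le\eps$. So assume $\nu\le\frac14$ and $\rho'=\nu(\nu+\eps)\le\frac3{16}$.

Let $K_n$ consist of all lotteries with weights at most $\eta$, subject to the further restriction $\pi_1+\pi_2\le\nu$ when $n\equiv1,2\pmod{m+2}$. Since $m\ge4$, all strengths equal $\nu$ or $\eta$.

Suppose that the window of some $\ell\equiv1\pmod{m+2}$ has values $w,\ldots,w,v$, where $w>0$ and
\begin{equation}\label{eq:wv}
(1-2\nu-2\eps)w\le v\le w.
\end{equation}
This holds for $\ell=1$. Then $x_\ell=-a$, where
\[
a=(1-\nu)w+\nu v\in[(1-2\rho')w,\,w].
\]
Since $-a\le-w/2\le v$, the next value is $-b$, where
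\[
b=(1-\nu)w-\nu a\in[(1-2\nu)w,\,a].
\]
We also have $-b\le-w/2\le v$. So $-a$ and $-b$ are the two smallest values in the window of each of the next $m-1$ positions. These positions all have value $w'=\eta a+\eps b$, and the one after them has value $v'=\eta b-\eps w'$.

From $(1-2\nu)w'\le b\le w'$ it follows that $w'$ and $v'$ again satisfy~\eqref{eq:wv}. Moreover,
\[
w'\ge(1-2\rho'-2\nu\eps)w\ge(1-4\rho')w.
\]
Thus $w$ is multiplied by at least $e^{-8\rho'}$ for every $m+2$ objects, and (b) follows.

\section*{Appendix}

Here we prove \autoref{thm:exact}. Put $d=\lfloor(m-1)/2\rfloor\ge1$ and
\[
P^*=m+d+1=\lfloor(3m+1)/2\rfloor.
\]
Throughout, $\nu>0$ is small in terms of $m$, and implied constants depend only on $m$.

\subsection*{The slowest games}

We perturb the ordinary subtraction game with moves $d+1,\ldots,m$, whose outcomes have the familiar period $P^*$. Take
\[
K=\{e_i:\ d<i\le m\}\cup\{\nu e_j+(1-\nu)e_m:\ 1\le j\le d\}.
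\]
Suppose that a window consists of $m-d$ values $a$ followed by $d$ values $b$, where $0<(1-2\nu)a\le b\le a$. Initially $a=b=1$. Put
\[
a'=(1-\nu)a+\nu b,\qquad b'=\min\{b,\ (1-\nu)a-\nu a'\}.
\]
Since $b\le a'\le a$, we have $(1-2\nu)a'\le b'\le a'$. The next $P^*$ values are
\[
-a',\quad\underbrace{-b',\ldots,-b'}_{d},\quad\underbrace{a',\ldots,a'}_{m-d},\quad\underbrace{b',\ldots,b'}_{d}.
\]
Indeed, the first value is immediate from~\eqref{eq:x}. At each of the next $d$ positions, the best pure move leads to the value $b$. The best other lottery leads to $-a'$ with probability $\nu$ and otherwise to $a$, because $m\ge2d+1$. At each of the last $m$ positions, a pure move reaches the smallest value in the window.

As $a'\ge(1-2\nu^2)a$, we get $\gamma(K)\le-\ln(1-2\nu^2)/P^*=2\nu^2/P^*+O(\nu^4)$.

\subsection*{No game is asymptotically slower}

Let $K$ have smallest strength $\nu$, and put $\lambda=\gamma(K)+\nu^3$. We must show that $\lambda\ge2\nu^2/P^*-O(\nu^3)$, so we may assume $\lambda\le\nu^2$.

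Since $\lambda>\gamma(K)$, the sequence $|x_n|e^{\lambda n}$ is unbounded. As $x_n\le\max_i(-x_{n-i})$, the sequence $-x_ne^{\lambda n}$ is unbounded above. Choose an index greater than $10m$ at which it is positive and exceeds all earlier terms. After shifting this index to $0$ and rescaling,
\begin{equation}\label{eq:record}
x_0=-1,\qquad x_{-j}\ge-e^{\lambda j}\quad(0\le j\le10m).
\end{equation}
The recurrence holds throughout this range, so $|x_n|\le1+O(\nu^2)$ on $[-9m,0]$.

\begin{lemma}\label{lem:period}
Let $-2m\le\ell\le0$ and $x_\ell\le-1$. There is $P\in[m+2,2m]$ with $x_{\ell-P}\le-1$ such that:
\begin{enumerate}
\item[(i)] the values in the windows of $\ell$ and $\ell-P$ are $1-O(\nu)$;
\item[(ii)] $x_n\ge-1+2\nu-O(\nu^2)$ for all $n\in[\ell-2m,\ell)$ other than $\ell-P$;
\item[(iii)] $s_i=O(\nu)$ for $i<P-m$, and $s_{P-m}=1-O(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
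Two applications of~\eqref{eq:x} give $P\in[2,2m]$ with $x_{\ell-P}\le x_\ell$. \autoref{lem:run} with $\delta=O(\nu^2)$ gives (i), and hence $P>m$. If $P=m+1$, take $j$ with $s_j=\nu$. The window of $\ell-P+j$ has only one negative value, at distance $j$. So $x_{\ell-P+j}\le2\nu$, contrary to (i). Thus $P\ge m+2$.

Each of the $m$ positions after $\ell-P$ can reach it with probability at least $\nu$, so its value is at least $-1+2\nu-O(\nu^2)$. Together with (i), this proves (ii).

Put $s_j=0$ for $j>m$. By (ii),
\[
x_{\ell-i}\le1-2\nu(1-s_{P-i})+O(\nu^2)\qquad(1\le i\le m).
\]
Using at $\ell$ a lottery with $\pi_i=s_i$, we get $1\le1-2\nu s_i(1-s_{P-i})+O(\nu^2)$, that is,
\begin{equation}\label{eq:mirror}
s_i(1-s_{P-i})=O(\nu).
\end{equation}
For $i<P-m$ this says $s_i=O(\nu)$. Finally, $x_{\ell-1}=1-O(\nu)$, and the only negative value in the window of $\ell-1$ is at distance $m$. So $s_m=1-O(\nu)$, and~\eqref{eq:mirror} with $i=m$ completes (iii).
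\end{proof}

By (iii), $P-m$ is the smallest move of strength greater than $\frac12$. Hence \autoref{lem:period} gives the same $P$ for $\ell=0$ and for $\ell=-P$.

By (ii) and~\eqref{eq:record}, all values in $[-2m,0)$ are at least $-e^{\lambda P}$. So all values in the window of $0$ are at most $e^{\lambda P}$. A lottery with $\pi_1\ge\nu$ now gives
\[
1\le(1-\nu)e^{\lambda P}+\nu x_{-1}.
\]
By (i), $x_{-1}\le-x_{-m-1}$. Therefore
\begin{equation}\label{eq:lambda}
\lambda P\ge\nu(1+x_{-m-1})-O(\nu^4).
\end{equation}

\emph{Case 1:} $P\le P^*$. By (ii), $1+x_{-m-1}\ge2\nu-O(\nu^2)$, and~\eqref{eq:lambda} gives the required bound.

\emph{Case 2:} $P>P^*$, so that $2P>3m+1$. Let $n\ne-P$ lie in the window $[-2m-1,-m-1)$ of $-m-1$. If $n<-P$, the window of $n$ is contained in $(-2P,-P)$. Then (ii) for $\ell=-P$ gives $x_n\le1-2\nu+O(\nu^2)$. If $n>-P$, then by (iii) every lottery leads from $n$ into the window of $-P$ with probability $1-O(\nu)$. Then $x_n<0$ by (i).

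Thus all values in the window of $-m-1$ are at most $1-2\nu+O(\nu^2)$, and one of them is $x_{-P}\le-1$. Putting weight at least $\nu$ on that position, we get
\[
-x_{-m-1}\le-\nu+(1-\nu)(1-2\nu)+O(\nu^2)=1-4\nu+O(\nu^2).
\]
Now~\eqref{eq:lambda} and $P\le2m$ give $\lambda\ge2\nu^2/m-O(\nu^3)$. Since $m<P^*$, this completes the proof of \autoref{thm:exact}.

\begin{thebibliography}{9}
\bibitem{CP} N.~A.~Capitelli, M.~L.~Privitelli, Playing through a noisy channel (and knowing it), arXiv:2012.06768.
\bibitem{DS} D.~Dagaev, I.~Schurov, Bachet's game with lottery moves, \emph{Discrete Mathematics} 343 (2020); arXiv:1903.08646.
\bibitem{DT} P.~Devlin, P.~Trifonova, Combinatorial games played randomly: Chomp and nim, arXiv:2401.16670.
\bibitem{SX} R.~S\'anchez Gal\'an, Y.~Xu, A remoteness formula for generalized Wythoff games, arXiv:2610.30427.
\bibitem{Selten} R.~Selten, Reexamination of the perfectness concept for equilibrium points in extensive games, \emph{International Journal of Game Theory} 4 (1975), 25--55.
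\bibitem{Shapley} L.~S.~Shapley, Stochastic games, \emph{Proceedings of the National Academy of Sciences} 39 (1953), 1095--1100.
\end{thebibliography}

\end{document}
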